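# THE COST OF MEMORY IN COMPOSABLE COARSE-TO-FINE MODELS OF CHAOTIC FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Lipschitz coarse-to-fine model with exactly composing kernels $Q_t(u)=G(\phi_t(Ru))$ can correlate its outputs over time only by storing a random label in its coarse recovery error. When the coarse flow is a rotation, error $\varepsilon$ and decoder sensitivity of order $1/\varepsilon$ suffice. We ask what this storage costs when the flow is chaotic. On the classical Lorenz attractor, and on every hyperbolic attractor with one unstable direction, it is impossible: rollouts consist of independent reconstructions, whatever the error and the sensitivity. In dimension three, an error that is small on a trapping neighborhood must moreover vanish on the attractor. On any locally maximal hyperbolic set, temporal dependence requires sensitivity exponential in $\varepsilon^{-2}$, and a horseshoe attains this order. After a generic change of speed on a transitive hyperbolic set, no sensitivity suffices at small error.

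## 1 INTRODUCTION

Generative downscaling pairs a coarse description of a system with a decoder that samples the unresolved detail (Mardani et al., 2025). Let $R$ restrict a fine state, let $\phi_t$ be the coarse flow, and let $G(c)$ be the law of a reconstruction from $c$. One step of the resulting model has kernel

$$Q_t(u,\cdot)=G(\phi_t(Ru)),\qquad t>0. \tag{1}$$

Anonymous (2026) studies models whose steps compose exactly,

$$Q_sQ_t=Q_{s+t},\qquad s,t>0, \tag{2}$$

and proves that, for Lipschitz $R$ and $G$, the generated states are independent once a single initial label is fixed. We say that a model has *memory at $c$* if a rollout started from a fine state with restriction $c$ has dependent states at positive times.

The label must be stored somewhere. Under exact fiber consistency, every reconstruction restricts to its input, and there is no memory. For a rotation, however, an arbitrarily small recovery error leaves enough room. A random direction can be kept in a coarse offset of size $\varepsilon$ and read back with sensitivity of order $1/\varepsilon$ (Anonymous, 2026, Proposition 9). Theorem 5 of that paper bounds the distance from independent reconstruction by a multiple of error times sensitivity. Together these results suggest that $1/\varepsilon$ is the price of memory.

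In applications, the coarse flow is dictated by the physics and is often chaotic. We ask how the price depends on this flow. Sensitive dependence on initial conditions does not settle the question. Recovery error is a root mean square at each time, so a stored orbit may leave the true orbit at rare random times and then return.

We prove that chaos makes memory exponentially expensive or impossible. Table 1 summarizes the results.

Table 1: Sensitivity needed for memory on the long-time coarse states, at small error $\varepsilon$.

| Coarse dynamics | Sensitivity | Result |
|---|---|---|
| Rotation | Order $1/\varepsilon$ suffices | Anonymous (2026) |
| Any locally maximal hyperbolic set | At least $\exp(\kappa/\varepsilon^2)-2$ | Theorem 3 |
| Horseshoe with constant return time | $\exp(O(1/\varepsilon^2))$ suffices | Proposition 4 |
| Transitive hyperbolic set, generic speed | None suffices | Theorem 5 |
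| Lorenz attractor, or hyperbolic attractor with one unstable direction | None suffices, at any error | Theorem 1 |

We also obtain a converse to the fact that exact fiber consistency implies exact composition. For the Lorenz flow, exact composition and small recovery error imply exact fiber consistency on the attractor (Theorem 2). The threshold does not depend on the decoder.

## 2 SETTING AND RELATION TO EXISTING THEORY

Let $\phi$ be the flow of a smooth vector field $b$ on a closed connected Riemannian manifold $N$ with distance $d$. The coarse space is a compact set $C\subseteq N$ with $\phi_t(C)\subseteq C$ for $t\ge0$. An ODE on a bounded Euclidean trapping region is covered by modifying it far from that region. The long-time coarse states form the compact invariant set

$$\Omega=\bigcap_{t\ge0}\phi_t(C).$$

A *model* consists of a compact metric space $X$, a Lipschitz surjection $R:X\to C$, and a $W_2$-Lipschitz kernel $G:C\to\mathcal P_2(X)$ satisfying Eqs. (1) and (2). Its recovery kernel, recovery error, and sensitivity are

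$$K(c)=R_\#G(c),\qquad \varepsilon=\sup_{c\in C}W_2(K(c),\delta_c),\qquad L=\mathrm{Lip}(R)\,\mathrm{Lip}(G). \tag{3}$$

Thus $K$ is $L$-Lipschitz. Write $D\subseteq C$ for the set of states at which the model has no memory.

We use the following classification (Anonymous, 2026, Theorem 1). Put $P=G\circ R$. There is a compact set $S\subseteq X$ carrying every $P(x)$ such that, with $\mathcal M=P(S)$:

1. $P^2=P$ and $PQ_t=Q_t$. For $\mu\in\mathcal M$, a draw $V\sim\mu$ satisfies $P(V)=\mu$ almost surely.
2. The maps $F_t(\mu)=\mu Q_t$, with $F_0=\mathrm{Id}$, form a continuous semiflow on $\mathcal M$.
3. If $Rx=c$ and $\rho_c=G_\#K(c)$, the rollout from $x$ satisfies

$$\mathrm{Law}_x(U_{t_1},\dots,U_{t_n})=\int_{\mathcal M}\bigotimes_{j=1}^nF_{t_j}(\mu)\,\rho_c(d\mu),\qquad 0<t_1<\dots<t_n. \tag{4}$$

A *hyperbolic set* always means a compact uniformly hyperbolic set without equilibria. It is *locally maximal* if it is the largest invariant subset of some neighborhood. We write $W^{ss}(p)$ and $W^{uu}(p)$ for strong stable and unstable manifolds. Our reference for this theory is Fisher and Hasselblatt (2019).

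**Related work.** The closest work is Anonymous (2026). It describes the form of the temporal law and notes that it does not determine which label distributions can be realized. Our results address this question for a prescribed flow. Our examples share the mechanism of its rotation construction: a random projection, in the spirit of Ambrosio and Puglisi (2020), that commutes with the flow.

The idea that an invariant set containing a curve must be large goes back to Franks (1977) and Mañé (1979); see also Zeghib (1995). The curves in our argument come from the superposition theorem of Lisini (2007). Theorem 2 resembles the theorem of Newman (1931) that a nontrivial periodic map of a manifold cannot have uniformly small orbits, although its proof does not use that result.

Deterministic shift-commuting maps onto subshifts of finite type are classical (Boyle, 1983). The horseshoe construction uses a random map, which permits a small error at every input. It also uses a standard covering bound of the kind introduced by Lorentz (1954).

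## 3 ATTRACTORS THAT CARRY NO MEMORY

We call $\Omega$ an *attractor with one unstable direction* in either of two cases:

- It is a transitive hyperbolic attractor with a one-dimensional unstable bundle, in any ambient dimension.
- It is a transitive singular-hyperbolic attractor in dimension three. This means that its equilibria are hyperbolic, and that its tangent bundle has a dominated splitting into a contracted line and an area-expanded plane.

The first case includes geodesic flows on closed negatively curved surfaces. The second includes the attractor of the Lorenz equations with parameters $(10,28,8/3)$ (Tucker, 2002; Morales et al., 2004). The coarse space can be any compact forward-invariant set that contains the attractor and lies in its basin.

**Theorem 1.** *Let $\Omega$ be an attractor with one unstable direction. No model has memory at a point of $\Omega$. Thus, whenever $Rx=c\in\Omega$ and $0<t_1<\dots<t_n$,*

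$$\boxed{\mathrm{Law}_x(U_{t_1},\dots,U_{t_n})=\bigotimes_{j=1}^nG(\phi_{t_j}c).} \tag{5}$$

There is no restriction on $\varepsilon$ or $L$. To see the mechanism, note that recovered coarse states always lie in $D$, which is closed and forward invariant. As the input moves along an unstable curve, $W_2$ regularity makes the recovered state move along a random continuous path in $D$. If this path crosses stable leaves, $D$ contains an orbit that accumulates on all of $\Omega$. Otherwise the flow cannot stretch the path, and the label cannot follow the input. Appendix B gives the proof.

**An example with two unstable directions.** Let $A$ be a hyperbolic automorphism of $\mathbb T^2$, and let $\phi$ be the unit-time suspension of $A\times A$. Take $X=C=N$, $R=\mathrm{Id}$, and

$$G([v,w,s])=\tfrac12\delta_{[v,v,s]}+\tfrac12\delta_{[w,w,s]}.$$

This Lipschitz kernel commutes with the flow and fixes its outputs, so it composes exactly. It has memory whenever $v\ne w$. Theorem 1 therefore fails with two unstable directions.

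Independence alone does not give exact recovery, as a constant decoder shows. In dimension three, such failures cannot be small.

**Theorem 2.** *Let $\dim N=3$, let $\Omega$ be an attractor with one unstable direction, and let $C$ be a neighborhood of $\Omega$. There is $\varepsilon_0>0$, depending only on $\phi$ and $C$, such that every model with $\varepsilon\le\varepsilon_0$ satisfies*

$$R_\#G(c)=\delta_c\qquad\text{for all }c\in\Omega.$$

The proof is in Appendix C.

## 4 HYPERBOLIC SETS AND A SENSITIVITY BOUNDARY

We now allow any number of unstable directions, and $\Omega$ need not be an attractor in $N$. For a chaotic saddle, one can take $C=\Omega$.

**Theorem 3.** *Let $\Omega$ be a locally maximal hyperbolic set. There is $\kappa>0$, depending only on $\phi$ and $\Omega$, such that every model with memory at some point of $\Omega$ satisfies*

$$\varepsilon^2\log(2+L)>\kappa. \tag{6}$$

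Consequently, a decoder whose sensitivity grows polynomially in $1/\varepsilon$ gives exactly independent reconstructions on $\Omega$ once $\varepsilon$ is small. In the proof, a stored orbit can separate from a suitable true orbit only during a window of length $O(\log(2+L))$. Each unit of time in this window contributes probability $O(\varepsilon^2)$ (Appendix D).

**A horseshoe attaining the bound.** By the *horseshoe flow* we mean the unit-time suspension of an affine Smale horseshoe with expansion $4$ and contraction $1/4$. Here $C=\Omega$ is the suspended invariant set.

**Proposition 4.** *For the horseshoe flow there is a state $c_0$ with the following property. For each $n\ge2$, some model on $X=C\times[-1,1]^2$, with $R$ the first projection, has*

$$\varepsilon^2=O(1/n),\qquad L=O(16^n).$$

*The second coordinate of its rollout from $c_0$, viewed as a complex number, is $e^{2\pi i(t+j)/n}$, where $j$ is drawn once, uniformly from $\{0,\dots,n-1\}$.*

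Thus $\varepsilon^2\log(2+L)$ stays bounded while $\varepsilon\to0$ and temporal correlations have modulus one. Equation (6) is sharp up to its constant. Appendix E gives the construction.

**Changing the speed.** In this construction, an orbit that leaves the true one returns exactly on schedule. This is an exceptional property. For a smooth function $f>0$, let $\phi^f$ be the flow of $b/f$. It has the same orbits as $\phi$.

**Theorem 5.** *Let $\Omega$ be a transitive locally maximal hyperbolic set. For every positive $f$ outside a countable union of closed hyperplanes in $C^\infty(N)$, there is $\varepsilon_0(f)>0$ with the following property. No model for $\phi^f$ with $\varepsilon\le\varepsilon_0(f)$ has memory at a point of $\Omega$, whatever its sensitivity.*

The proof is in Appendix D.

## 5 TARGET APPROXIMATION FOR A PRESCRIBED FLOW

Anonymous (2026, Section 5) asks which mean-square continuous targets can be approximated with vanishing recovery error and growing sensitivity. For the flows above, both extreme answers occur.

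Take the fine spaces inside a fixed Euclidean space. Let $(Z_t)_{0\le t\le T}$ be mean-square continuous, and put $\mathcal V_T=\int_0^T\mathbb E\|Z_t-\mathbb EZ_t\|^2dt$. On a time grid of mesh $h$, let $\mathsf P_h$ be the law of the sampled target, and let $\mathsf Q_h$ be the law of a rollout from coarse state $c_0$. The model may vary with $h$. Let $W_{2,h}$ be the Wasserstein distance with squared cost $\sum_j(t_j-t_{j-1})\|u_j-v_j\|^2$.

**Corollary 6.**

1. *Suppose that $c_0\in\Omega$ and the models satisfy the hypotheses of Theorem 1 or Theorem 5. Then*
$$\liminf_{h\to0}W_{2,h}^2(\mathsf P_h,\mathsf Q_h)\ge\mathcal V_T/2.$$
*In particular, only deterministic targets can be approximated.*

2. *For the horseshoe flow, let $c_0$ be nonperiodic and $X=C\times[-1,1]^k$, with $R$ the first projection. For every mean-square continuous target $Z_t=(\phi_tc_0,\zeta_t)$ in $X$, there are models with $\varepsilon\to0$ and $W_{2,h}(\mathsf P_h,\mathsf Q_h)\to0$.*

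Appendix E proves both parts.

## 6 CONCLUSION AND LIMITATIONS

The coarse flow determines whether a composable model can hide a label in its recovery error. Greater decoder sensitivity restores temporal dependence for a rotation. It does so only at exponential cost for a horseshoe, and never on the Lorenz attractor. A model that needs correlated unresolved fluctuations there must give up one of the assumptions, for example by carrying an additional state.

Our lower bounds concern initial states in $\Omega$ and assume exact composition. They do not cover transient states or infinite-dimensional flows. For hyperbolic attractors with several unstable directions, we prove the exponential bound always, but impossibility only for generic speeds. We do not know whether small error excludes memory on every such attractor.

## A THE STORED COARSE ORBIT

This appendix transfers the classification to the coarse space. Throughout, put

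$$d_K(y,z)=W_2(K(y),K(z)),\qquad H=L^2+L,\qquad D_\infty=\bigcap_{t\ge0}\phi_t(D).$$

**Lemma 7.** *Every model has the following properties.*

1. *The law $\rho_c$ is weakly continuous in $c$. For $t>0$,*
$$G(c)=\int\mu\,\rho_c(d\mu),\qquad G(\phi_tc)=G(c)Q_t,\qquad \rho_{\phi_tc}=(F_t)_\#\rho_c.$$
2. *$D=G^{-1}(\mathcal M)$. This set is closed, forward invariant, and carries every $K(c)$. For $c\in D$, the map $G$ equals $G(c)$ on the support of $K(c)$.*
3. *$K(y)=K(z)$ if and only if $G(y)=G(z)$. Moreover, $d(y,z)\le2\varepsilon+d_K(y,z)$.*

*Proof.* Continuity follows from $\rho_c=G_\#K(c)$. Choose $x$ with $Rx=c$. The first two identities are $P^2=P$ and $PQ_t=Q_t$ at $x$. Together they give $G(\phi_tc)=\int F_t(\mu)\rho_c(d\mu)$. Push this measure forward by the map $P$, and use $P_\#\nu=\delta_\nu$ for $\nu\in\mathcal M$, to obtain the third.

If $G(c)\in\mathcal M$, then $\rho_c=\delta_{G(c)}$. This proves the statement about supports and makes Eq. (4) a product. Conversely, suppose that the positive-time states are independent. For continuous $g$, letting $0<s<t\to0$ in $\mathrm{Cov}(g(U_s),g(U_t))=0$ shows that $\mu(g)$ is $\rho_c$-almost surely constant. A countable dense family of tests shows that $\rho_c$ is a point mass, so $G(c)\in\mathcal M$. The rest of part 2 follows from $F_t(\mathcal M)\subseteq\mathcal M$ and $R(S)\subseteq D$.

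Finally, $K(c)$ determines $\rho_c$ and hence $G(c)$. The last bound is the triangle inequality from $\delta_y$ to $\delta_z$. □

In particular, $D_\infty$ is a nonempty compact invariant subset of $\Omega\cap D$. The next lemma shows that the orbit of a recovered state tracks the true orbit. Its label tracks especially well when the true orbit is near $D$.

**Lemma 8.** *If $c\in C$ and $Y\sim K(c)$, then for every $t\ge0$,*

$$\mathbb E\,d(\phi_tY,\phi_tc)^2\le4\varepsilon^2,\qquad \mathbb E\,d_K(\phi_tY,\phi_tc)^2\le H^2\operatorname{dist}(\phi_tc,D)^2. \tag{7}$$

*If $c\in\Omega$, there is also a random point $Y\in D_\infty$ satisfying Eq. (7) for every $t\in\mathbb R$.*

*Proof.* Given $Y$, draw $Y'\sim K(\phi_tY)$. By Lemma 7, its unconditional law is $K(\phi_tc)$. It therefore has RMS distance at most $\varepsilon$ from both $\phi_tY$ and $\phi_tc$. This proves the first bound.

Let $Z\sim K(\phi_tc)$. The labels $G(\phi_tY)$ and $G(Z)$ both have law $\rho_{\phi_tc}$, so it suffices to bound $d_K(Z,\phi_tc)$. Choose $z\in D$ at minimal distance $\delta$ from $\phi_tc$. Couple $Z$ with $Z'\sim K(z)$ at RMS distance at most $L\delta$. Since $K(Z')=K(z)$ almost surely,

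$$d_K(Z,\phi_tc)\le L\,d(Z,Z')+L\delta.$$

This proves the second bound.

For $c\in\Omega$, take a subsequential weak limit of $(\phi_n)_\#K(\phi_{-n}c)$ as $n\to\infty$. It is carried by $D_\infty$. For fixed $t$ and $n\ge|t|$, these measures satisfy Eq. (7). They are carried by the compact set $\phi_{|t|}(D)$, on which both integrands are continuous. The bounds therefore pass to the limit. □

**Standard hyperbolic estimates.** For a hyperbolic set $\Gamma$ there are $r,\lambda>0$ and $a\ge1$ with the following properties, for both the flow and its reversal (Fisher and Hasselblatt, 2019, Chapters 5 and 6).

**(H1)** Suppose $z\in\Gamma$, $y\in N$, and $d(\phi_ny,\phi_nz)\le r$ for all integers $n\ge0$. Then $y$ lies in the local strong stable manifold of $\phi_\tau z$ for some $|\tau|\le a\,d(y,z)$. If the bound holds for all $n\in\mathbb Z$, then $y$ lies on the orbit of $z$.

**(H2)** Suppose $\Gamma$ is locally maximal and $p,q\in\Gamma$ satisfy $d(p,q)\le r$. Their local product $w$ belongs to $\Gamma$. For some $q'$ on the orbit of $q$ and all $t\ge0$,

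$$\max\{d(\phi_{-t}w,\phi_{-t}p),\ d(\phi_tw,\phi_tq')\}\le ae^{-\lambda t}d(p,q).$$

Property (H1) permits a time lag $\tau$. Small recovery error removes it.

**Lemma 9.** *For each hyperbolic set $\Gamma\subseteq\Omega$ there is $\varepsilon_1>0$ such that the following holds whenever $\varepsilon\le\varepsilon_1$. If $c\in\Gamma$, $y\in C$, and $d_K(\phi_ny,\phi_nc)\to0$ as $n\to\infty$, then $d(\phi_ty,\phi_tc)\to0$ as $t\to\infty$. For $y\in\Omega$, the same holds in backward time.*

*Proof.* Take $3\varepsilon_1\le r$. By Lemma 7, $d(\phi_ny,\phi_nc)\le3\varepsilon_1$ for all large $n$. Hence (H1) gives $|\tau|\le3a\varepsilon_1$ with $d(\phi_ty,\phi_{t+\tau}c)\to0$. Any limit point $z\in\Gamma$ of $(\phi_nc)$ then satisfies $G(\phi_\tau z)=G(z)$. The backward hypothesis gives the same conclusion.

Suppose $\tau\ne0$. Replacing $z$ by $\phi_\tau z$ if necessary, assume $\tau>0$. Lemma 7 gives $G(\phi_{k\tau}z)=G(z)$ for every integer $k\ge0$. The forward orbit of $z$ thus stays within $(2+3a\|b\|_\infty)\varepsilon_1$ of $z$. Since $\Gamma$ has no equilibria, $\min_{z\in\Gamma}d(\phi_{t_0}z,z)>0$ for some small $t_0>0$. This is a contradiction for sufficiently small $\varepsilon_1$. □

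## B PROOF OF INDEPENDENCE ON THE ATTRACTOR

We prove Theorem 1, using three known properties of an attractor with one unstable direction.

**(A1)** $\Omega$ is a homoclinic class, with a dense orbit and finitely many equilibria. Hence it has a dense set $\Pi$ of hyperbolic periodic points $p$ with the following properties. The manifold $W^{uu}(p)$ is a $C^1$ curve in $\Omega$, and both $\bigcup_t\phi_tW^{uu}(p)$ and $\Omega\cap\bigcup_t\phi_tW^{ss}(p)$ are dense in $\Omega$. This is classical in the hyperbolic case and follows from Arroyo and Pujals (2007) in the singular case.

**(A2)** A forward-invariant neighborhood of $\Omega$ carries a continuous, invariant, uniformly contracted bundle $E^s$ of codimension two. It is tangent to a topological foliation by strong stable disks (Araújo and Melbourne, 2017, Proposition 3.2 and Theorem 4.2). At nonequilibrium points of $\Omega$, the vector field lies outside $E^s$.

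**(A3)** Lebesgue-almost every point of the basin has $\omega$-limit set $\Omega$. Indeed, almost every such point is generic for a measure with support $\Omega$ (Bowen and Ruelle, 1975; Araújo et al., 2009, Theorems B and C).

We also use the following form of the theorem of Lisini (2007). If $s\mapsto\nu_s$ is a $W_2$-Lipschitz curve of laws on a compact metric space, there is a random absolutely continuous path $Y$ in that space with $Y(s)\sim\nu_s$ for every $s$.

Suppose, for a contradiction, that $\Omega\not\subseteq D$. Since $D$ is closed and forward invariant, none of its points has $\omega$-limit set $\Omega$.

**Step 1: the flow does not stretch paths in $D$.** Let $y:[-1,1]\to D$ be continuous. Suppose that the $\omega$-limit set of $y(0)$ contains a point $z$ that is not an equilibrium. We claim that

$$\lim_{s\to0}\ \sup_{t\ge0}d(\phi_ty(s),\phi_ty(0))=0. \tag{8}$$

Choose a short smooth curve $\beta$ through $z$ transverse to $E^s\oplus\mathbb Rb$. The surface $(u,\tau)\mapsto\phi_\tau\beta(u)$ is transverse to $E^s$. By (A2), every $v$ in a small open neighborhood $V$ of $z$ lies on the local stable disk of a unique point $\phi_{\tau(v)}\beta(u(v))$, and $u,\tau$ are continuous on $V$.

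The $\omega$-limit set of $v$ depends only on $u(v)$. By (A3), the values of $u$ for which it equals $\Omega$ are dense in $u(V)$. None of these values is attained on $D\cap V$.

Choose $t_0$ with $\phi_{t_0}y(0)\in V$, and put $v_s=\phi_{t_0}y(s)$. For small $s$, the continuous function $u(v_s)$ omits a dense set of values, so it is constant. Contraction along stable disks gives, for some $\lambda>0$ and uniformly in small $s$,

$$d(\phi_tv_s,\phi_tv_0)\le\|b\|_\infty|\tau(v_s)-\tau(v_0)|+O(e^{-\lambda t}).$$

Continuity of the flow on bounded time intervals completes the proof of Eq. (8).

**Step 2: comparing labels along an unstable curve.** Let $\mathcal E\subseteq\mathcal M$ be the finite set of labels $G(e)$ of equilibria $e\in D$. Each is fixed by $F_t$. Let $\rho_c^\circ$ be the restriction of $\rho_c$ to $\mathcal M\setminus\mathcal E$.

Fix $p\in\Pi$ with period $T$. For $\mu\in\mathcal E$, the function $t\mapsto\rho_{\phi_tp}(\{\mu\})$ is nondecreasing and periodic, hence constant. Subtracting these atoms gives

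$$\rho^\circ_{\phi_tp}=(F_t)_\#\rho_p^\circ. \tag{9}$$

Let $\gamma:[-1,1]\to\Omega$ be a $C^1$ parametrization of the local unstable curve with $\gamma(0)=p$. Lisini's theorem gives a random continuous path $Y$ in $D$ with $Y(s)\sim K(\gamma(s))$.

The law $\rho_p$ of $G(Y(0))$ is $F_T$-invariant. By Poincaré recurrence and compactness, the $\omega$-limit set of $Y(0)$ almost surely contains a point $z$ with $G(z)=G(Y(0))$. On the event $B=\{G(Y(0))\notin\mathcal E\}$, this point is not an equilibrium. Thus Eq. (8) holds for $Y$ almost surely on $B$.

Take $q\in W^{uu}(p)$. For large $n$ we have $\phi_{-nT}q=\gamma(s_n)$, with $s_n\to0$. For any continuous $g\ge0$ on $\mathcal M$, Lemma 7 and bounded convergence give

$$\begin{aligned}
\rho_q(g)&=\mathbb E\,g\big(G(\phi_{nT}Y(s_n))\big)\\
&\ge\mathbb E\big[g\big(G(\phi_{nT}Y(0))\big)\mathbf 1_B\big]+o(1)=\rho_p^\circ(g)+o(1).
\end{aligned}$$

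The last equality is Eq. (9). Hence $\rho_q\ge\rho_p^\circ$.

Push this inequality forward by $F_t$ for $0\le t\le T$, and use the density in (A1). By continuity and compactness, for every $c\in\Omega$ there is $t\in[0,T]$ with

$$\rho_c\ge\rho^\circ_{\phi_tp}. \tag{10}$$

**Step 3: all labels come from one periodic orbit.** Apply Eq. (10) to two points of $\Pi$, in both orders. The measures $\rho_{p'}^\circ$, $p'\in\Pi$, then have equal mass. Consequently, for fixed $p$ and every $c\in\Pi$,

$$\rho_c=(F_t)_\#\rho_p^\circ+\theta_c \tag{11}$$

for some $t\in[0,T]$ and some nonnegative measure $\theta_c$ on $\mathcal E$.

The pairs $(t,\theta_c)$ range over a compact set, so Eq. (11) extends to all $c\in\Omega$. Its first term gives no mass to $\mathcal E$, so $\theta_c$ is uniquely determined. The same compactness argument shows that $\theta_c$ is continuous in $c$. Applying $F_s$ shows that it is constant along orbits. Since there is a dense orbit, $\theta_c=\theta_p$ on all of $\Omega$.

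Thus every $\rho_c$, $c\in\Omega$, equals some $\rho_{\phi_tp}$. Taking barycenters gives $G(\Omega)=G(O)$, where $O$ is the orbit of $p$. The set $D=G^{-1}(\mathcal M)$ meets $\Omega$, so it meets $O$. By forward invariance it contains $O$, and therefore it contains $\Omega$. This contradiction proves Theorem 1. □

## C PROOF OF EXACT COARSE RECOVERY

We prove Theorem 2. Fix $p\in\Pi$, with period $T$ and orbit $O$. Theorem 1 gives $O\subseteq D$. Identify the curve $W=W^{ss}(p)$ with an open real interval by arclength, with $p=0$. Let $J$ be the component of $0$ in $\{s\in W:s\in C\}$. It contains a neighborhood of $0$.

Either $J$ is compact or $\Omega=N$. Indeed, a noncompact $J$ contains one half of $W$. That half is invariant under $\phi_{\pm2T}$ and so lies in $\Omega$. A three-dimensional hyperbolic or singular-hyperbolic attractor containing a strong stable arc is the whole manifold (Alves et al., 2007, Lemma 3.3).

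Put $I'=J$ if $J$ is compact. Otherwise let $I'$ be the closed local stable arc of $p$. We use (H1) and Lemma 9 with $\Gamma=O$. All smallness requirements below depend only on $\phi$ and $C$.

**Step 1: reduction to an interval.** We show that, for $I=[-\ell,\ell]$ with $\ell$ and $\varepsilon$ small,

(a) if $s\in I$, $y\in C$, and $G(y)=G(s)$, then $y\in I'$;

(b) $K(s)$ is carried by $I'$ for every $s\in I$.

In (a), Lemma 7 gives $G(\phi_ny)=G(\phi_ns)$ for all $n\ge0$. Hence

$$d(\phi_ny,\phi_np)\le2\varepsilon+O(\ell),\qquad d_K(\phi_ny,\phi_np)\to0.$$

By (H1), $y$ lies on the local stable arc of $\phi_\tau p$ for a small $\tau$. Lemma 9 forces $\tau=0$. Since $y$ is also close to $p$, it belongs to $I'$.

If $\Omega=N$, then $I\subseteq D$, and (b) follows from (a) and Lemma 7. Suppose instead that $J$ is compact. Let $Y$ be a random absolutely continuous path in $C$ with $Y(s)\sim K(s)$ for $s\in I$.

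The orbit of $s$ approaches $O\subseteq D$ exponentially. Summing the second bound in Eq. (7) therefore gives $d_K(\phi_nY(s),\phi_ns)\to0$ almost surely. The same holds with $\phi_np$ in place of $\phi_ns$, so Lemma 9 gives $Y(s)\in W$ almost surely. By Fubini's theorem, almost every path lies in $W$ for almost every $s$.

The set $W$ is a countable union of compact $C^1$ arcs. Considering density points of their preimages shows that $\dot Y(s)$ is tangent to $W$ for almost every $s$. For large $t$, the set $\phi_t(C)$ lies in the neighborhood in (A2), where $\phi_t(W)$ is tangent to $E^s$. Hence the length of $\phi_t\circ Y$ tends to zero.

Since $p\in D$, (a) gives $Y(0)\in J$. It follows that $\sup_sd(\phi_tY(s),\phi_tp)\to0$. By (H1), the whole path $\phi_{nT}\circ Y$ lies in the local stable arc of $p$ for large $n$. Thus $Y$ is a continuous path in the interval $W$. It lies in $C$ and meets $J$, so it stays in $J$. This proves (b).

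**Step 2: exact recovery near $p$.** On the compact embedded arc $I'$, arclength is at most $a'd$ for a constant $a'$. We may therefore regard $s\mapsto K(s)$ as a $W_2$-Lipschitz curve of laws on $\mathbb R$, with RMS recovery error at most $a'\varepsilon$.

Let $q_s(u)$, $0<u<1$, be its quantile functions. The map $s\mapsto q_s$ is Lipschitz into $L^2(0,1)$. By Kolmogorov's criterion, for almost every $u$ there is a continuous function $Y_u:I\to I'$ that agrees with $q_s(u)$ on a fixed countable dense set containing $\pm\ell$. By continuity, for almost every $u$ and every $s\in I$,

$$Y_u(s)\in D,\qquad K(s)\big((-\infty,Y_u(s))\big)\le u\le K(s)\big((-\infty,Y_u(s)]\big). \tag{12}$$

Assume $2a'\varepsilon\le\ell/8$. Chebyshev's inequality gives a set of $u$ of positive measure with $Y_u(-\ell)\le-\ell/2$ and $Y_u(\ell)\ge\ell/2$. The intermediate value theorem then gives $[-\ell/2,\ell/2]\subseteq D$.

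By Lemma 7 and continuity, for almost every $u$ we now have $G(Y_u(s))=G(s)$ for all $|s|\le\ell/2$. In particular, $|Y_u(s)-s|\le\ell/8$ there.

Fix $|y|\le\ell/4$. For almost every $u$, some $|s|\le\ell/2$ satisfies $Y_u(s)=y$, and then $K(s)=K(y)$. Equation (12) says that $y$ is a $u$-quantile of $K(y)$. Since this holds for almost every $u$,

$$K(y)=\delta_y,\qquad |y|\le\ell/4. \tag{13}$$

**Step 3: propagation to the attractor.** Suppose $c\in C$ and $\phi_tc\in[-\ell/8,\ell/8]$ for some $t\ge0$. Draw $Y\sim K(c)$. Since $\phi_tc\in D$, Eq. (7) gives $K(\phi_tY)=K(\phi_tc)$ almost surely. By (a) and Lemma 7, $\phi_tY\in[-\ell/4,\ell/4]$. Equation (13) yields $\phi_tY=\phi_tc$, and hence $Y=c$.

By (A1), such points $c$ are dense in $\Omega$. Continuity of $K$ completes the proof. □

## D PROOFS FOR HYPERBOLIC SETS

Here $\Omega$ is a locally maximal hyperbolic set, with constants $r,a,\lambda$ as in (H1) and (H2).

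**Lemma 10.** *Suppose $4\varepsilon\le r$. If $c\in\Omega$ satisfies*

$$\sum_{n\in\mathbb Z}\min\{\varepsilon^2,\ H^2\operatorname{dist}(\phi_nc,D)^2\}<r^2/4, \tag{14}$$

*then $c\in D_\infty$.*

*Proof.* Take $Y\in D_\infty$ from Lemma 8. The event $d(\phi_nY,\phi_nc)>r$ implies $d_K(\phi_nY,\phi_nc)>r/2$. By the two bounds in Eq. (7), its probability is at most $4/r^2$ times the $n$th summand in Eq. (14). With positive probability, none of these events occurs. Then $c$ lies on the orbit of $Y$ by (H1). □

### D.1 The exponential bound

We prove Theorem 3. Suppose $\varepsilon^2\log(2+L)\le\kappa$, with $\kappa$ small enough that $4\varepsilon\le r$. Put

$$\Delta=\max_{c\in\Omega}\operatorname{dist}(c,D_\infty).$$

Lemma 8 at $t=0$ gives $\Delta\le2\varepsilon$. We show that $\Delta\le\Delta/2$. Fix a positive integer $m$ with $ae^{-\lambda m}\le1/4$, and take $c\in\Omega$.

**Step 1: replace the distant future.** Apply (H2) to $\phi_mc$ and a nearest point of $D_\infty$. Flow the resulting point backward by time $m$. This gives $z\in\Omega$ with

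$$d(z,c)\le\Delta/4,\qquad \operatorname{dist}(\phi_{m+t}z,D_\infty)\le a\Delta e^{-\lambda t}\quad(t\ge0).$$

**Step 2: replace the distant past.** Apply (H2) for the reversed flow to $\phi_{-m}z$ and a nearest point of $D_\infty$. Flow the result forward by time $m$. This gives $w\in\Omega$ such that, for $t\ge0$,

$$d(\phi_tw,\phi_tz)\le a\Delta e^{-\lambda(m+t)},\qquad \operatorname{dist}(\phi_{-m-t}w,D_\infty)\le a\Delta e^{-\lambda t}.$$

Hence $d(w,c)\le\Delta/2$, and $\operatorname{dist}(\phi_nw,D)\le4a\varepsilon e^{-\lambda(|n|-m)}$ for $|n|\ge m$.

**Step 3: the new orbit has no memory.** The sum in Eq. (14) for $w$ is at most

$$\varepsilon^2\Big(2m+2\sum_{j\ge0}\min\{1,\ 16a^2H^2e^{-2\lambda j}\}\Big)\le a_1\varepsilon^2\log(2+L),$$

where $a_1$ depends only on $a$ and $\lambda$. If $a_1\kappa<r^2/4$, Lemma 10 gives $w\in D_\infty$. Therefore $\Delta\le\Delta/2$, so $\Delta=0$ and $\Omega\subseteq D$. □

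### D.2 Generic speeds

We prove Theorem 5. A positive change of speed preserves $\Omega$, its hyperbolicity, its local maximality, and its transitivity. Consider the following property of a flow.

**(S)** Let $O\subseteq\Omega$ be a periodic orbit, and let $c\in\Omega\setminus O$ approach $O$ in both time directions. Every $y\in\Omega$ with $d(\phi_ty,\phi_tc)\to0$ as $|t|\to\infty$ lies on the orbit of $c$.

**Step 1: property (S) excludes memory.** Assume (S) and $\varepsilon\le\min\{r/4,\varepsilon_1\}$, with $\varepsilon_1$ from Lemma 9 for $\Gamma=\Omega$.

If $p,q\in D_\infty$ are close, the sum in Eq. (14) for their local product is $O(H^2d(p,q)^2)$. By Lemma 10, $D_\infty$ has local product structure at some positive scale, which may depend on $L$. A hyperbolic set with local product structure is locally maximal. Applying the Anosov closing lemma to a recurrent point then gives a periodic orbit $O\subseteq D_\infty$ (Fisher and Hasselblatt, 2019, Chapters 5 and 6).

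If $\Omega=O$, we are done. Otherwise the points homoclinic to $O$ are dense in $\Omega$. For such a point $c$, take $Y\in D_\infty$ from Lemma 8. The distances $\operatorname{dist}(\phi_nc,D)$ decay exponentially in $|n|$, so

$$\sum_{n\in\mathbb Z}\mathbb E\,d_K(\phi_nY,\phi_nc)^2<\infty.$$

By Lemma 9, almost surely $d(\phi_tY,\phi_tc)\to0$ as $|t|\to\infty$. Property (S) gives $c\in D_\infty$. Density now gives $\Omega\subseteq D$.

**Step 2: property (S) is generic.** Fix a periodic orbit $O\subseteq\Omega$ with base point $p$ and period $T$. Its period under $\phi^f$ is $T(f)=\int_0^Tf(\phi_tp)\,dt$.

For each orbit $\Gamma\subseteq\Omega$ approaching $O$ in both directions, including $O$ itself, choose $y\in\Gamma\cap W^{uu}(p)$ and $\sigma\ge0$ with $\phi_\sigma y\in W^{ss}(p)$. Define

$$J_\Gamma(f)=\lim_{n\to\infty}\Big(\int_{-nT}^{\sigma+nT}f(\phi_ty)\,dt-2nT(f)\Big).$$

Convergence to $O$ is exponential, so the limit exists and is a continuous linear functional of $f\in C^1(N)$.

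The integral is the travel time under $\phi^f$ between two points that converge to $p$. Suppose that, under $\phi^f$, a point of $\Gamma$ is backward asymptotic to $\phi^f_\alpha p$ and forward asymptotic to $\phi^f_\beta p$. Its passage times through those two points then converge to $-\alpha$ and $-\beta$ modulo $T(f)$. Hence

$$J_\Gamma(f)\equiv\alpha-\beta\pmod{T(f)}.$$

If (S) fails for $\phi^f$, points on two distinct orbits have the same phases $\alpha,\beta$. Thus

$$J_\Gamma(f)-J_{\Gamma'}(f)-kT(f)=0 \tag{15}$$

for some $O$, some $k\in\mathbb Z$, and distinct orbits $\Gamma,\Gamma'$ with $\Gamma\ne O$.

The functional in Eq. (15) is nonzero. It is positive on a nonnegative bump function centered at a point of $\Gamma$ and vanishing on the closed set $\Gamma'\cup O$. A hyperbolic set has countably many periodic orbits, and countably many orbits homoclinic to each. The exceptional $f$ therefore lie in countably many closed hyperplanes. For every other positive $f$, Step 1 applies to $\phi^f$. □

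## E THE HORSESHOE CONSTRUCTION AND TARGET APPROXIMATION

Code the horseshoe by $\xi\in\{0,1\}^{\mathbb Z}$, with left shift $\sigma$ and distance

$$d_\Sigma(\xi,\xi')=4^{-\min\{|i|:\ \xi_i\ne\xi_i'\}}.$$

Points of $C$ are written $[\xi,s]$, with $[\xi,s+1]=[\sigma\xi,s]$. For $|s|,|s'|\le1$, the distance between $[\xi,s]$ and $[\xi',s']$ is at most a constant times $d_\Sigma(\xi,\xi')+|s-s'|$. Nearby points have such representatives for which the two quantities are comparable.

### E.1 A random projection

Fix a finite nonempty set $E\subset\mathbb Z$ and a periodic set $\Theta_0\subseteq\mathbb Z$, of density $\theta$, that meets every translate of $E$. Let $\Theta$ be a uniformly random translate of $\Theta_0$. Let $\Sigma_E$ consist of the sequences that do not vanish identically on any translate of $E$.

Define $h_\Theta(\xi)$ by changing $\xi_i$ to $1$ whenever $i\in\Theta$ and $i$ lies in a translate of $E$ on which $\xi$ vanishes. Each such translate receives a $1$, and no zero is created. Thus $h_\Theta$ maps into $\Sigma_E$ and fixes it pointwise. Put

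$$K([\xi,s])=\mathrm{Law}\big([h_\Theta(\xi),s]\big).$$

Since $\sigma h_\Theta=h_{\Theta-1}\sigma$, this kernel is well defined and commutes with the flow.

Each output symbol depends only on input symbols within distance $\operatorname{diam}E$. Each symbol is changed with probability at most $\theta$. Coupling two inputs with the same $\Theta$ gives the first of the following bounds, and summing over positions gives the second:

$$\mathrm{Lip}(K)=O(4^{\operatorname{diam}E}),\qquad \varepsilon^2=O\Big(\theta\sum_i16^{-|i|}\Big)=O(\theta). \tag{16}$$

For a Lipschitz map $g:C\to[-1,1]^k$, let $G(c)$ be the law of $(Y,g(Y))$ with $Y\sim K(c)$. After one transition, the coarse state lies in the suspension of $\Sigma_E$, where $K$ is the identity. Later transitions follow the flow deterministically. Since $K$ commutes with the flow, Eq. (2) holds. The rollout from $c_0$ has the positive-time law of

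$$\big(\phi_tY,\ g(\phi_tY)\big),\qquad Y\sim K(c_0). \tag{17}$$

*Proof of Proposition 4.* Take $E=\{1,\dots,n\}$, $\Theta_0=n\mathbb Z$, and $c_0=[\mathbf 0,0]$. Let $\eta$ be the indicator sequence of $n\mathbb Z$. Then $K(c_0)$ is the law of $[\eta,j]$ with $j$ uniform modulo $n$.

On this periodic orbit, define $g([\eta,t])=e^{2\pi it/n}$. Distinct shifts of $\eta$ are at least $4^{-n}$ apart, so $\mathrm{Lip}(g)=O(4^n)$. Extend each real coordinate to $C$ by McShane's theorem and truncate it to $[-1,1]$. Equations (16) and (17) give the claims. □

### E.2 Proof of Corollary 6

**The lower bound.** Let $\mathsf F_h$ be the product of the marginals of $\mathsf P_h$. Anonymous (2026, Eq. (59)) proves that $W_{2,h}^2(\mathsf P_h,\mathsf F_h)\to2\mathcal V_T$ for every mean-square continuous target. Since $\mathsf Q_h$ is a product, coupling its coordinates separately gives $W_{2,h}(\mathsf Q_h,\mathsf F_h)\le W_{2,h}(\mathsf Q_h,\mathsf P_h)$. The triangle inequality yields

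$$W_{2,h}(\mathsf P_h,\mathsf F_h)\le2W_{2,h}(\mathsf P_h,\mathsf Q_h),$$

which proves part 1.

**The approximation.** Fix $\delta>0$. Interpolate $\zeta$ linearly on a fine grid and round its values at the nodes. This gives a process $\tilde\zeta$ with finitely many Lipschitz paths $z^1,\dots,z^m$ in the cube, such that $\sup_t\mathbb E\|\zeta_t-\tilde\zeta_t\|^2\le\delta^2$.

Write $c_0=[\xi,s_0]$. Exchanging the roles of the symbols if necessary, assume that $\xi$ has infinitely many zeros. Let $E$ consist of $n$ of their positions.

We can choose $\Theta_0$ with $\theta\le(1+\log n)/n$. To see this, work modulo an integer larger than $\operatorname{diam}E$, and select residues independently with probability $(\log n)/n$. Each translate of $E$ is missed with probability at most $1/n$. Adding one residue for each missed translate gives expected density at most $(1+\log n)/n$.

The law $K(c_0)$ has finitely many atoms. The sequence of each atom differs from $\xi$ at some position, which must then belong to $\Theta$. Every atom therefore has mass at most $\theta$.

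Since $\xi$ is not periodic, there is an integer $l$, independent of $n$, with the following property. Two sequences that agree with $\xi$ on $[-l,l]$ are never related by $\sigma^i$ with $1\le i\le T$. Call an atom *good* if its sequence agrees with $\xi$ there. Good atoms have total mass at least $1-(2l+1)\theta$, and their orbit segments over $[0,T]$ are disjoint embedded arcs.

Divide the good atoms into $m$ groups whose masses match the probabilities of $z^1,\dots,z^m$ with total error $O((m+l)\theta)$. For an atom $y$ in group $j$, define $g(\phi_ty)=z^j(t)$ for $0\le t\le T$. This map is Lipschitz on a finite union of disjoint compact arcs. Extend it to $C$ as above.

By Eqs. (16) and (17), the rollout can be coupled to the target so that

$$\sup_{0<t\le T}\mathbb E\|U_t-Z_t\|^2=O\big(\delta^2+(m+l)\theta\big).$$

Multiplied by $T$, this bounds $W_{2,h}^2$ on every grid. Letting $n\to\infty$ and then $\delta\to0$ proves part 2. □
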